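# EXACT OPTIMAL RATES OF CONVERGENCE FOR BRANCHING PARTICLE APPROXIMATIONS OF THE ZAKAI EQUATION

Claude

*Autonomous unpublished manuscript*

Crisan [*Ann. Probab.* **31** (2003) 693–718] showed that particles of mass $1/N$, branching independently every $\delta$ units of time, approximate the solution of the Zakai equation with mean square error of exact order $1/(N\sqrt\delta)$. We keep the evolution of each particle and optimize the dependence between particles. As $\delta\to0$ and $N\sqrt\delta\to\infty$, the least error obtainable by coupling the offspring numbers is $a_\delta/N+(b+o(1))/(N^2\delta)$, and we identify both constants. If the paths are also coupled and $\delta\log N\to0$, the least error is $(b+o(1))/(N^2\delta)$, and no system of particles of mass $1/N$ that is unbiased at every step does better. These results hold in any dimension, for bounded uniformly continuous test functions, on which the couplings depend. We assume bounded Lipschitz signal coefficients, a signal with full support, and a $C_b^2$ sensor function that is nonzero on a dense set.

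*AMS subject classifications.* 93E11, 60G35, 65C35.
*Key words and phrases.* Zakai equation, branching algorithm, particle filters, optimal coupling, Wiener chaos, vector balancing.

**1. Introduction.** Consider a $d$-dimensional signal $X$ and an $m$-dimensional observation $Y$ given by

$$dX_s=f(X_s)\,ds+\sigma(X_s)\,dB_s,\qquad dY_s=h(X_s)\,ds+dW_s,\tag{1}$$

where $X_0$ and the Brownian motions $B$, $W$ are independent and $Y_0=0$. The conditional law of $X_t$ given the observations up to time $t$ is $\pi_t=p_t/p_t(1)$, where $p$ solves the Zakai equation

$$p_t(g)=\pi_0(g)+\int_0^tp_s(Ag)\,ds+\int_0^tp_s(gh^*)\,dY_s\tag{2}$$

and $A$ is the generator of $X$ (see [1]). Errors will be measured under the reference probability $\tilde P$, which makes $Y$ a Brownian motion independent of $X$.

Crisan, Gaines and Lyons [5] approximate $p_t$ by a system $U$ of particles of mass $1/N$. The particles follow independent signal paths. At the multiples of $\delta$ they branch independently, each with mean equal to its likelihood and with the least possible variance. Let $\mathcal E$ be the mean square error for a test function $\varphi$ at a branching time $t$. The main theorem of Crisan [4], Theorem 10 there, states that, under regularity conditions,

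$$\lim_{\delta\to0,\ N\sqrt\delta\to\infty}N\sqrt\delta\;\mathcal E=\sqrt{\frac2\pi}\int_0^t\tilde E\big[p_s(\psi_s^2|h|)\big]\,ds,\tag{3}$$

where $\psi$ solves the backward equation dual to (2). Crisan and Xiong [7] later proved a central limit theorem at this scale for a related filter. Formula (3) raises three questions.

First, the rate in (3) is worse than the rate $c_{\rm MC}/N$ of the Monte Carlo method without branching. How much of this loss is due to the independence of the offspring numbers? Dependent offspring numbers appear in the tree-based algorithm of [6]. In discrete time, resampling along a Hilbert curve has variance $O(N^{-1-2/d})$ per step for Lipschitz functions when $d\ge2$ [11, 15]. Summed over $t/\delta$ steps, this bound misses the Monte Carlo rate once $\delta\ll N^{-2/d}$. The variance-minimizing scheme of Webber [17] sorts the particles by a function that, in our setting, depends on future observations. The small-step analysis of [3] keeps $N$ fixed and treats weights $1+O(\delta)$, whereas ours fluctuate on the scale $\sqrt\delta$.

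Second, what is gained if the paths are dependent too? For a fixed number of steps, sequential quasi-Monte Carlo has mean square error $o(1/N)$ [10], improved to $O(N^{-1-4/(d(d+4))})$ in [15]. Sequential kernel herding [14] reaches squared error $O(N^{-2})$ when the underlying function space is finite dimensional. These bounds do not identify the best error as $\delta\to0$.

Third, is the condition $N\sqrt\delta\to\infty$ a defect of independent branching, or is it unavoidable?

We answer these questions for bounded uniformly continuous test functions, possibly vector valued. We assume that $f,\sigma$ are bounded and Lipschitz, that $h\in C_b^2$ is nonzero on a dense set, and that $X_s$ has full support for $s>0$. In the regime of (3), the infimum over all branching mechanisms, with independent paths, is

$$\inf\mathcal E=\frac{a_\delta}{N}+\frac{b+o(1)}{N^2\delta}\tag{4}$$

(Theorem 11). Here $a_\delta\le c_{\rm MC}$ is explicit and $b$ is given by the variational formula (9). If the paths may be coupled as well and $\delta\log N\to0$, then

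$$\lim N^2\delta\,\inf\mathcal E=b\tag{5}$$

(Theorem 15), and this is optimal among all systems of particles of mass $1/N$ that are unbiased at each step. Both optima are reached asymptotically by systems in which each particle, taken alone, moves and branches exactly as in [4]. *Thus changing only the dependence between the particles squares the rate in* (3).

If the constant function $1$ is among the test functions, as it must be to recover $\pi_t$, then $b\ge t/6$. In that case no such system converges as $\delta\to0$ unless $N\sqrt\delta\to\infty$. For test functions vanishing at infinity we have $b=0$, so the last term in (4) is only identified as $o(1/(N^2\delta))$.

The dimension $d$ plays no role in the rates because we do not balance the particles in space. We balance the Wiener chaos coefficients of $\psi_s$, which turn out to lie in a fixed Hilbert–Schmidt ellipsoid (Proposition 2). The chaos expansion of the filter in a cosine basis comes from Lototsky, Mikulevicius and Rozovskii [16]. The balancing tool is the Gram–Schmidt walk of Bansal, Dadush, Garg and Lovett [2], with the covariance bound of Harshaw, Sävje, Spielman and Zhang [13]. Balancing Hilbert space features of sample points is also the principle of kernel thinning [8].

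Our conditions on $f,\sigma,h$ are stronger than the Lipschitz conditions of [4], but we do not need its regularity hypothesis on $\psi$. The couplings never use future observations, but they depend on the model, on $t$ and on the test functions. As in [4], rates are expressed in terms of $N$ and $\delta$, and we make no claim about computing time.

Section 2 fixes the setting and proves the ellipsoid bound. Section 3 defines the particle systems and gives a nonasymptotic estimate. We prove (4) in Section 4 and (5) in Section 5.

**2. Filtering framework.** Fix $t>0$. We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $\|g\|=\sup|g|$, and $\mathcal Y$ for the $\sigma$-field generated by $Y$. Constants $C$ do not depend on $N$, $\delta$ or the time step. Of the following assumptions, (A) is always in force and (B) is used in Sections 4 and 5.

(A) The coefficients $f,\sigma$ are bounded and Lipschitz, and $h\in C_b^2(\mathbb R^d;\mathbb R^m)$.

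(B) The law of $X_s$ has support $\mathbb R^d$ for $0<s\le t$, and $\{h\neq0\}$ is dense.

The support condition holds, for example, if $\sigma\sigma^*$ is uniformly elliptic or if $\pi_0$ has full support. Let $L\ge1$ bound $|Ah|$ and the operator norm of $(Dh)\sigma$.

For a signal path $V$, set

$$\Lambda_{s,r}(V)=\exp\Big(\int_s^rh^*(V_v)\,dY_v-\frac12\int_s^r|h(V_v)|^2dv\Big),\qquad Q_{s,r}g(x)=E_{s,x}\big[g(V_r)\Lambda_{s,r}(V)\big].$$

Here $E_{s,x}$ integrates over paths with $V_s=x$, with $Y$ held fixed, and we take jointly measurable versions. The random kernel $Q_{s,r}$ depends only on the increments of $Y$ on $[s,r]$. It has the law of $Q_{0,r-s}$, and its mean is the transition kernel of $X$. The Markov property, the Kallianpur–Striebel representation and Itô's formula give

$$Q_{s,r}Q_{r,u}=Q_{s,u},\qquad p_r=\pi_0Q_{0,r},\qquad Q_{s,r}1=1+\int_s^rQ_{s,v}h^*\,dY_v.\tag{6}$$

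These hold almost surely for each starting point. This suffices, as our starting points will be independent of the increments involved. For bounded Lipschitz $g$,

$$\sup_x\tilde E|Q_{s,r}g(x)-g(x)|\le C_g\sqrt{r-s}.\tag{7}$$

Since $\Lambda>0$, (B) implies that $p_s(g)>0$ almost surely whenever $0<s\le t$ and $g\ge0$ is continuous and not identically zero.

From now on, $\varphi=(\varphi_i)$ is a finite or infinite sequence of Borel functions with $\|\varphi\|_1=\sum_i\|\varphi_i\|<\infty$. With $V,V'$ independent signal paths started at $x,y$, define

$$G_u(x,y)=\tilde E\big[Q_{0,u}\varphi(x)\cdot Q_{0,u}\varphi(y)\big]=E\Big[\varphi(V_u)\cdot\varphi(V'_u)\,e^{\int_0^uh(V_r)\cdot h(V_r')\,dr}\Big].\tag{8}$$

The constant in (4) and (5) is

$$b=\frac16\int_0^t\kappa(u)\,du,\qquad \kappa(u)=\inf_{\rho(1)=1}\iint G_u\,d\rho\,d\rho,\tag{9}$$

where $\rho$ runs over finite signed measures. By homogeneity, every finite signed measure $\nu$ satisfies

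$$\iint G_u\,d\nu\,d\nu\ge\kappa(u)\,\nu(1)^2.\tag{10}$$

LEMMA 1. *The function $\kappa$ is bounded and nondecreasing. If $\varphi_1\equiv1$, then $\kappa\ge1$, with equality when $h$ and the other $\varphi_i$ vanish at infinity. If all the $\varphi_i$ vanish at infinity, then $\kappa=0$.*

PROOF. Boundedness follows from (8). Let $\rho(1)=1$. The random measure $\nu=\rho Q_{0,v}$ is independent of $Q_{v,v+u}$, and $\tilde E[\nu(1)^2]\ge(\tilde E\nu(1))^2=1$. By (6) and (10),

$$\iint G_{u+v}\,d\rho\,d\rho=\tilde E\iint G_u\,d\nu\,d\nu\ge\kappa(u),$$

so $\kappa$ is nondecreasing. The inequality $\tilde E[\nu(1)^2]\ge1$ also gives $\kappa\ge1$ when $\varphi_1\equiv1$. For the remaining claims, take $\rho=\delta_x$ and let $|x|\to\infty$ in (8). □

Our upper bounds rest on the next result, which requires no regularity of the test function.

PROPOSITION 2. *There are countably many numbers $\tau_\alpha>0$ and a constant $K_0$, depending only on $m,t,\|h\|,L$, such that $\sum_\alpha\tau_\alpha^2\le K_0$ and the following holds. For each bounded Borel $g$ there are Borel functions $\phi^g_\alpha$ on $[0,t]\times\mathbb R^d$ with*

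$$\tilde E\big[Q_{0,u}g(x)\,Q_{0,u}g(y)\big]=\sum_\alpha\phi^g_\alpha(u,x)\phi^g_\alpha(u,y),\qquad\sum_\alpha\frac{\phi_\alpha^g(u,x)^2}{\tau_\alpha^2}\le K_0\|g\|^2.\tag{11}$$

*If $g$ is uniformly continuous, so is each $\phi_\alpha^g$.*

PROOF. Let $e_0=1$ and $e_i(v)=\sqrt2\cos(\pi iv)$ for $i\ge1$. For a signal path $V$ started at $x$, put

$$\zeta_i=\sqrt u\int_0^1e_i(v)h(V_{uv})\,dv\in\mathbb R^m,\qquad\phi_\alpha^g(u,x)=\frac{E[g(V_u)\zeta^\alpha]}{\sqrt{\alpha!}},$$

where $\alpha=(\alpha_{i,l})_{i\ge0,\,1\le l\le m}$ runs over the finitely supported multi-indices. The continuity claim follows from the standard $L^2$ estimates for the dependence of $V$ on time and on its starting point.

Mark with a prime the quantities attached to an independent path. Parseval's identity gives

$$\exp\int_0^uh(V_r)\cdot h(V'_r)\,dr=\exp\sum_i\zeta_i\cdot\zeta_i'=\sum_\alpha\frac{\zeta^\alpha\zeta'^\alpha}{\alpha!},$$

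and the absolute values of the terms sum to at most $e^{\|h\|^2t}$. With (8), this proves the identity in (11).

Choose $\beta>0$ with $4L^4\beta^2(t/\pi)^4=\frac12$, and set

$$\lambda_i=2+\beta i^{5/4},\qquad\tau_\alpha^2=\prod_{i,l}\lambda_i^{-\alpha_{i,l}}.$$

Then $\sum_\alpha\tau_\alpha^2=\prod_i(1-1/\lambda_i)^{-m}<\infty$. The inequality in (11) is trivial for $u=0$, so let $u>0$ and start both paths at $x$. Restricted to multi-indices supported in $\{i\le I\}$, the sum to be bounded equals

$$E\Big[g(V_u)g(V_u')\exp\sum_{i=0}^I\lambda_i\,\zeta_i\cdot\zeta_i'\Big]\le\|g\|^2e^{2\|h\|^2t}\,E\exp\Big(\beta\sum_{i=1}^Ii^{5/4}\zeta_i\cdot\zeta_i'\Big).$$

We bound the last expectation uniformly in $I$.

For $i\ge1$, integration by parts gives $\zeta_i=-\frac u{\pi i}\gamma_i$, where

$$\gamma_i=\int_0^u\sqrt{2/u}\,\sin(\pi ir/u)\,dh(V_r).$$

These sine functions are orthonormal, and $dh(V)=Ah(V)\,dr+((Dh)\sigma)(V)\,dB$. Hence, for deterministic $c=(c_1,\dots,c_I)\in(\mathbb R^m)^I$,

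$$E\exp\sum_ic_i\cdot\gamma_i\le\exp\big(L\sqrt u\,|c|+\tfrac12L^2|c|^2\big)\le e^{t/2}e^{L^2|c|^2}.\tag{12}$$

Let $w_i=\beta(u/\pi)^2i^{-3/4}$, and let $\xi_i$ be standard Gaussian vectors in $\mathbb R^m$, independent of each other and of the paths. Apply (12) to $\gamma$, linearize the square, and apply (12) to $\gamma'$:

$$\begin{aligned}E\exp\sum_iw_i\,\gamma_i\cdot\gamma_i'&\le e^{t/2}E\exp\Big(L^2\sum_iw_i^2|\gamma_i'|^2\Big)=e^{t/2}E\exp\Big(\sqrt2L\sum_iw_i\,\xi_i\cdot\gamma_i'\Big)\\&\le e^tE\exp\Big(2L^4\sum_iw_i^2|\xi_i|^2\Big)\le e^t\prod_{i\ge1}\big(1-\tfrac12i^{-3/2}\big)^{-m/2}.\end{aligned}$$

The product converges, and we let $I\to\infty$. □

We will need to follow several test functions at several times. A *target family* is a countable collection $\mathcal T=\{(g_i,r_i)\}$ with $g_i$ Borel, $0<r_i\le t$ and $\|\mathcal T\|=\sum_i\|g_i\|<\infty$. It defines seminorms on deterministic finite signed measures by

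$$\|\nu\|_s^2=\sum_{i:\,r_i\ge s}\tilde E\big[\nu(Q_{s,r_i}g_i)^2\big],\qquad0\le s\le t.$$

For random $\nu$, the symbol $\|\nu\|_s$ denotes this seminorm evaluated at $\nu$. For the family $\mathcal T_0=\{(\varphi_i,t)\}$ we have $\|\nu\|_s^2=\iint G_{t-s}\,d\nu\,d\nu$.

COROLLARY 3. *For each target family there are a Hilbert–Schmidt operator $T$ on $\ell^2$ and Borel maps $\Phi_s$ from $\mathbb R^d$ to a compact subset of the unit ball of $\ell^2$ such that*

$$\|\nu\|_s=|T\nu(\Phi_s)|,\qquad\Theta:=\|T\|_{\rm HS}^2\le2K_0^2\|\mathcal T\|^2.\tag{13}$$

*If the $g_i$ are uniformly continuous, then the maps $\Phi_s$ are uniformly equicontinuous, and $\Phi_{s'}\to\Phi_s$ uniformly as $s'\to s\notin\{r_i\}$.*

PROOF. Discard the $g_i$ that vanish identically. For $\iota=(i,\alpha)$, put $\theta_\iota^2=K_0\|\mathcal T\|\,\|g_i\|\,\tau_\alpha^2$. Choose $\omega_\iota\ge1$ tending to infinity with $\sum\theta_\iota^2\omega_\iota^2\le2\sum\theta_\iota^2$. Let $T$ be diagonal with entries $\theta_\iota\omega_\iota$, and let

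$$\Phi_s(x)_\iota=\mathbf 1_{\{s\le r_i\}}\,\frac{\phi_\alpha^{g_i}(r_i-s,x)}{\theta_\iota\omega_\iota}.$$

By (11), (13) holds and $\Phi_s(x)$ lies in the compact set $\{y:\sum\omega_\iota^2y_\iota^2\le1\}$. The tails of the vectors in this set are uniformly small, so the continuity properties follow from those of the coordinates. □

**3. Branching particle systems.** Let $\delta=t/n$ and $t_k=k\delta$. An *unbiased system* is a sequence of random measures $U_0,\dots,U_n$, adapted to a filtration $(\mathcal F_k)$, with three properties.

- The path of $Y$ up to $t_k$ is $\mathcal F_k$-measurable, and its later increments are independent of $\mathcal F_k$.
- Each $U_k$ is a finite sum of point masses of size $1/N$, and $\tilde E[U_k(1)^2]<\infty$.
- With $\hat U_0=\pi_0$ and $\hat U_k=U_{k-1}Q_{t_{k-1},t_k}$, we have $\tilde EU_0=\hat U_0$ and $\tilde E[U_k\mid\mathcal F_{k-1}\vee\mathcal Y]=\hat U_k$.

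It follows that $\tilde EU_k$ is the law of $X_{t_k}$, so the expected number of particles is always $N$. The error of the system is

$$\mathcal E=\tilde E\,|U_n(\varphi)-p_t(\varphi)|^2.$$

A *branching system* is an unbiased system that starts from $N$ particles, each of law $\pi_0$, and evolves on $[t_{k-1},t_k]$ as follows.

(a) Particle $j$ follows a path $V_j$ which, given $\mathcal F_{k-1}\vee\mathcal Y$, has the law of the signal started at its current position. Write $x_j=V_j(t_k)$ and $\mu_j=\Lambda_{t_{k-1},t_k}(V_j)$. Let $\mathcal F_k^-\subset\mathcal F_k$ be a $\sigma$-field containing $\mathcal F_{k-1}$, these paths, and $Y$ up to $t_k$.

(b) Particle $j$ is replaced by $q_j$ particles at $x_j$, where $\tilde E[q_j\mid\mathcal F_k^-\vee\mathcal Y]=\mu_j$.

We use the notation

$$U_k^-=\frac1N\sum_j\mu_j\delta_{x_j},\qquad\nu_k=\sum_j(q_j-\mu_j)\delta_{x_j},\qquad S_k=\sum_j\mu_j,\qquad\hat S_k=N\hat U_k(1),$$

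with $U_0^-=U_0$. The system has *independent motion* if the initial positions are independent and the paths in (a) are conditionally independent.

An integer-valued random variable with mean $y$ has variance at least

$$F(y)=\{y\}(1-\{y\}),$$

where $\{y\}$ is the fractional part. Equality holds when the variable takes only the values $\lfloor y\rfloor$ and $\lceil y\rceil$. We call a random vector a *rounding* of $(y_j)$ if it has mean $(y_j)$ and its $j$th coordinate lies in $\{\lfloor y_j\rfloor,\lceil y_j\rceil\}$. A branching system has *minimal variance* if $(q_j)$ is conditionally a rounding of $(\mu_j)$. The system of [4, 5] has independent motion, minimal variance and conditionally independent $q_j$.

With $H_k=\int_0^{t_k}|h(X_s)|^2ds$, define

$$a_\delta=E|\varphi(X_t)|^2-\tilde E|p_t(\varphi)|^2+\sum_{k=1}^nE\big[(e^{H_k-H_{k-1}}-1)\,G_{t-t_k}(X_{t_k},X_{t_k})\big].$$

For continuous $\varphi$, the kernel $G$ is bounded and jointly continuous. Hence, as $\delta\to0$,

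$$a_\delta\to a=E|\varphi(X_t)|^2-\tilde E|p_t(\varphi)|^2+\int_0^tE\big[|h(X_s)|^2G_{t-s}(X_s,X_s)\big]ds.$$

The Monte Carlo constant is $c_{\rm MC}=E[e^{H_n}|\varphi(X_t)|^2]-\tilde E|p_t(\varphi)|^2$; see [4], Proposition 13.

PROPOSITION 4. *For an unbiased system and a target family $\mathcal T$, let $\mathcal E_{\mathcal T}=\sum_{k=0}^n\tilde E\|U_k-\hat U_k\|_{t_k}^2$.*

(i) *If $(g,r)\in\mathcal T$ and $t_k\le r$, then $\tilde E[(U_k(Q_{t_k,r}g)-p_r(g))^2]\le\mathcal E_{\mathcal T}$. For $\mathcal T=\mathcal T_0$ we have $\tilde E\|U_k-p_{t_k}\|^2_{t_k}\le\mathcal E_{\mathcal T_0}=\mathcal E$.*

(ii) *For a branching system,*

$$\mathcal E_{\mathcal T}=\mathcal M_{\mathcal T}+\frac1{N^2}\sum_{k=1}^n\tilde E\|\nu_k\|_{t_k}^2,\qquad\mathcal M_{\mathcal T}:=\sum_{k=0}^n\tilde E\|U_k^--\hat U_k\|^2_{t_k}.\tag{14}$$

(iii) *With independent motion, $\mathcal M_{\mathcal T}\le e^{\|h\|^2t}\|\mathcal T\|^2/N$ and $\mathcal M_{\mathcal T_0}=a_\delta/N\le c_{\rm MC}/N$.*

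PROOF. Fix $(g,r)\in\mathcal T$ and put $\psi_k=Q_{t_k,r}g$ for $t_k\le r$. By (6),

$$U_k(\psi_k)-p_r(g)=(U_k-p_{t_k})(\psi_k)=\sum_{l=0}^k(U_l-\hat U_l)(\psi_l).$$

The summands are martingale differences for $(\mathcal F_l\vee\mathcal Y)$, and $\psi_l$ is independent of $\mathcal F_l$. This gives (i). By (b), $\nu_k(\psi_k)$ is centered given $\mathcal F_k^-\vee\mathcal Y$, which gives (ii).

For (iii), let $d_k(x)=\tilde E[\psi_k(x)^2]$. Conditional variances add over independent particles, and $\tilde EU_{k-1}$ is the law of $X_{t_{k-1}}$. So the target contributes $N^{-1}\sum_{t_k\le r}v_k$ to $\mathcal M_{\mathcal T}$, where

$$v_0=E\,d_0(X_0)-\tilde E[p_r(g)^2],\qquad v_k=E\big[e^{H_k-H_{k-1}}d_k(X_{t_k})-d_{k-1}(X_{t_{k-1}})\big].$$

For $\mathcal T_0$, these terms sum to $a_\delta$. The conditional expectation of the last bracket, given $X$ up to $t_{k-1}$, is an expected variance and hence nonnegative. Multiplying the bracket by $e^{H_{k-1}}\ge1$ and telescoping, we obtain

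$$\sum_{l\le k}v_l\le E\big[e^{H_k}d_k(X_{t_k})\big]-\tilde E[p_r(g)^2]\le e^{\|h\|^2t}\|g\|^2.$$

Both inequalities in (iii) follow. □

Under independent branching, each $\tilde E\|\nu_k\|^2_{t_k}$ in (14) is of order $N\sqrt\delta$, which accounts for (3). The next lemma allows us to keep these terms bounded. It is the covariance bound for the Gram–Schmidt walk [2, 13], whose proof we adapt to preserve sums over blocks.

LEMMA 5. *Let $T$ be Hilbert–Schmidt on $\ell^2$, with $\Theta=\|T\|^2_{\rm HS}$. Let $y_j\in\mathbb R$ and $v_j\in\ell^2$ be indexed by a finite set partitioned into blocks. Suppose that, within each block, the sum of the $y_j$ is an integer and $|v_i-v_j|\le\varepsilon$. Then some rounding $z$ of $y$ preserves the block sums and satisfies*

$$E\Big|T\sum_j(z_j-y_j)v_j\Big|^2\le\frac{\Theta\varepsilon^2}4.\tag{15}$$

*Without blocks, any $y$ has a rounding satisfying* (15), *provided that all $|v_j|\le\varepsilon$.*

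PROOF. The second statement follows from the first by pairing each $(y_j,v_j)$ with $(-y_j,0)$. For the first, we may assume that $0\le y_j<1$. Write $\mathsf Vu=\sum_ju_jv_j$.

We construct a martingale $z(l)$ in the unit cube, with $z(0)=y$ and constant block sums. Call $j$ *alive* at step $l$ if $0<z_j(l)<1$. If no index is alive, stop. Otherwise let the *pivot* $j_l$ be the least alive index. Let $D_l$ be the space of vectors with zero block sums supported on the alive indices, and put

$$D_l'=\{u\in D_l:u_{j_l}=0\},\qquad W_l=\mathsf VD_l',\qquad W_{-1}=\mathsf VD_0.$$

Since block sums are integers, the block of $j_l$ contains another alive index $j$. Take the difference of the coordinate vectors of $j_l$ and $j$, and subtract an element of $D_l'$ whose image under $\mathsf V$ is the projection of $v_{j_l}-v_j$ onto $W_l$. The result is a vector $u(l)\in D_l$ with

$$u_{j_l}(l)=1,\qquad\mathsf Vu(l)\perp W_l,\qquad|\mathsf Vu(l)|\le\varepsilon.$$

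The set of $s$ for which $z(l)+su(l)$ lies in the cube is a compact interval with $0$ in its interior. Let $s_l$ be one of its endpoints, chosen at random with mean zero, and set $z(l+1)=z(l)+s_lu(l)$. Each step removes at least one alive index, so the walk ends at a rounding $z$.

A pivot stays the pivot until it ceases to be alive. If the pivot changes at step $l$, then $D_l\subset D'_{l-1}$, and otherwise $D'_l\subset D'_{l-1}$. So the spaces $W_l$ decrease. Moreover, if $j_l$ became the pivot at step $l_0$, then $\mathsf Vu(l)\in W_{l_0-1}\ominus W_l$.

Fix $\theta\in\ell^2$, and let $\beta_i$ be the squared norm of its projection onto $W_{i-1}\ominus W_i$. This number is known before $s_i$ is drawn, and $\sum_i\beta_i\le|\theta|^2$. We have

$$E\langle\mathsf V(z-y),\theta\rangle^2=E\sum_ls_l^2\langle\mathsf Vu(l),\theta\rangle^2\le\varepsilon^2E\sum_i\beta_i\sum_{l\ge i:\,j_l=j_i}s_l^2.$$

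The inner sum is the quadratic variation, from step $i$ on, of the $[0,1]$-valued martingale $z_{j_i}$. Its conditional mean is at most $\frac14$, so the right side is at most $\varepsilon^2|\theta|^2/4$. Summing over the rows $\theta$ of $T$ gives (15). □

Fix a target family $\mathcal T$. We say that the branching is *$\mathcal T$-balanced* if, given $\mathcal F_k^-$, the vector $(q_j)$ is drawn, using fresh randomness, from a law that minimizes the mean of $\|\nu_k\|^2_{t_k}$ among roundings of $(\mu_j)$. This is a finite linear program. Here and in Lemma 5, ties are broken by fixed rules, so all laws depend measurably on the data. Denote the minimum by $R_k$. Lemma 5 with $v_j=\Phi_{t_k}(x_j)$ gives

$$R_k\le\Theta/4.\tag{16}$$

THEOREM 6. *Assume* (A), *and let $\varphi$ be Borel with $\|\varphi\|_1<\infty$. The system with independent motion and $\mathcal T_0$-balanced branching has minimal variance and satisfies, for all $N$ and $n$,*

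$$\frac{a_\delta}N\le\mathcal E\le\frac{a_\delta}N+\frac{tK_0^2\|\varphi\|_1^2}{2N^2\delta}.$$

PROOF. Combine Proposition 4 with (13) and (16). □

**4. Exact rate of convergence under optimal branching.** We now assume (B) as well. Whatever the mechanism, the total number of particles must be an integer. We first compute the cost of this constraint, and then show that all other branching errors can be made negligible.

PROPOSITION 7. *Consider a sequence of unbiased systems with $\delta\to0$. Fix $s\in(0,t]$, put $k_s=\lfloor s/\delta\rfloor$, and suppose that*

$$\tilde E\big[(U_{k_s}(1)-p_{k_s\delta}(1))^2\big]\to0.\tag{17}$$

*Let $\Sigma_k=\hat S_k$. For branching systems with independent motion, one may instead take $\Sigma_k=S_k$.*

(i) *If $N\sqrt\delta\to\infty$, then $\delta\sum_{k=1}^{k_s}|\tilde EF(\Sigma_k)-\frac16|\to0$.*

(ii) *In all cases, $\liminf\ \delta\sum_{k=1}^{k_s}\tilde EF(\Sigma_k)\big/\min(1,N\sqrt\delta)>0$.*

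PROOF. *Step 1.* We may assume that the first component $h_1$ of $h$ is not identically zero. By (2), $p_r(h_1)$ is a continuous semimartingale whose quadratic variation has density $|p_r(h_1h)|^2\ge p_r(h_1^2)^2>0$. The occupation times formula gives

$$p_r(h_1)\neq0\qquad dr\otimes\tilde P\text{-almost everywhere}.\tag{18}$$

*Step 2.* For $t_{k-1}\le r<t_k$, put $\hat U(r)=U_{k-1}Q_{t_{k-1},r}$. By (6),

$$U_k(1)-p_{t_k}(1)=\sum_{l=0}^k(U_l-\hat U_l)(1)+\int_0^{t_k}(\hat U(r)-p_r)(h^*)\,dY_r.$$

The sum is orthogonal to the integral. Indeed, for $l\ge1$ the $l$th summand is centered given $\mathcal F_{l-1}\vee\mathcal Y$, which determines the integral up to $t_l$. For every $l$, the rest of the integral is centered given $\mathcal F_l$. Hence (17), Itô's isometry and (7) imply

$$\int_0^{k_s\delta}\tilde E\big|U_{\lfloor r/\delta\rfloor}(h_1)-p_r(h_1)\big|\,dr\to0.\tag{19}$$

*Step 3.* Fix $k$, and let $Z=(Y^1_{t_k}-Y^1_{t_{k-1}})/\sqrt\delta$. For a path $V$, let $\bar h(V)$ be the average of $h_1(V)$ over $[t_{k-1},t_k]$. Then

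$$\Lambda_{t_{k-1},t_k}(V)=\Lambda^\circ(V)\,e^{\sqrt\delta\,\bar h(V)Z},$$

where $\Lambda^\circ(V)$ depends only on $V$ and on the part of the Gaussian increments of $Y$ orthogonal to $Z$.

With independent motion, $S_k$ is the sum of these weights over paths $V_j$ that are jointly independent of those increments. In any unbiased system, $\hat S_k$ is obtained from such a sum, with auxiliary paths started at the particles of $U_{k-1}$, by integrating out the paths. In both cases $\Sigma_k=\Sigma(Z)$, where $\Sigma$ is a random smooth convex function independent of $Z$.

Write $\Sigma'(Z)=N\sqrt\delta\,D_k$. Then $D_k$ is $N^{-1}\sum_j\Lambda_{t_{k-1},t_k}(V_j)\bar h(V_j)$, or its integral over the paths. Therefore $\tilde E|D_k-U_{k-1}(h_1)|\le C\sqrt\delta$. By (18) and (19),

$$\lim_{c\downarrow0}\ \limsup\ \delta\sum_{k=1}^{k_s}\tilde P(|D_k|\le c)=0.\tag{20}$$

*Step 4.* Let $\chi$ be bounded, Borel and $1$-periodic with mean zero, and let $J(x)=\int_0^x\chi$. We claim that

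$$\big|\tilde E\big[\chi(\Sigma_k)\mathbf 1_{\{|D_k|>c\}}\big]\big|\le\frac{4\|J\|}{cN\sqrt\delta}.\tag{21}$$

The argument is van der Corput's first derivative test. Condition on the function $\Sigma$, and put $R=cN\sqrt\delta$. By convexity, $\{|\Sigma'|>R\}$ consists of at most two intervals, on each of which $1/\Sigma'$ is monotone and of constant sign. Let $\gamma\le0.4$ be the standard Gaussian density. On each interval, $\gamma/\Sigma'$ is bounded by $0.4/R$, has variation at most $1.2/R$, and vanishes at an infinite endpoint. Integrating $\chi(\Sigma)\gamma=(J\circ\Sigma)'\gamma/\Sigma'$ by parts gives (21).

For (i), take $\chi=F-\frac16$, which has mean zero, and combine (20) with (21).

For (ii), fix $c$ so that the upper limit in (20) is at most $s/2$. Let $y=\min(1,cN\sqrt\delta)/24$ and $\chi=\mathbf 1_{\{\operatorname{dist}(\cdot,\mathbb Z)\le y\}}-2y$. Then $\|J\|\le y$, and (21) gives

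$$\tilde P\big(\operatorname{dist}(\Sigma_k,\mathbb Z)\le y\big)\le\tilde P(|D_k|\le c)+\tfrac14.$$

Since $F\ge\frac12\operatorname{dist}(\cdot,\mathbb Z)$, we obtain $\delta\sum_{k\le k_s}\tilde EF(\Sigma_k)\ge\frac y2\big(\frac s4-o(1)\big)$. □

PROPOSITION 8. *Let $\delta\to0$ and $N\sqrt\delta\to\infty$. Every sequence of unbiased systems satisfies $\liminf N^2\delta\,\mathcal E\ge b$. Every sequence of branching systems with independent motion satisfies $\liminf N^2\delta\,(\mathcal E-a_\delta/N)\ge b$.*

PROOF. The integer $NU_k(1)$ has conditional mean $\hat S_k$ given $\mathcal F_{k-1}\vee\mathcal Y$. By (10) and Proposition 4(i),

$$N^2\mathcal E\ge\sum_{k=1}^n\kappa(t-t_k)\,\tilde EF(\hat S_k).\tag{22}$$

In a branching system, the same integer has conditional mean $S_k$ given $\mathcal F_k^-$. With independent motion, (14) therefore gives (22) with $\mathcal E-a_\delta/N$ and $S_k$ in place of $\mathcal E$ and $\hat S_k$.

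In either case, it is enough to consider a subsequence along which the quantity to be bounded below stays bounded. Then $\mathcal E\to0$. Let $s\in(0,t)$ satisfy $\kappa(t-s)>0$; if there is no such $s$, then $b=0$ and we are done. Lemma 1, (10) and Proposition 4(i) give

$$\kappa(t-s)\,\tilde E\big[(U_{k_s}(1)-p_{k_s\delta}(1))^2\big]\le\mathcal E,\tag{23}$$

so (17) holds. Since $\kappa$ is bounded and monotone, Proposition 7(i) shows that the lower limit is at least $\frac16\int_0^s\kappa(t-r)\,dr$. The supremum of this integral over the admissible $s$ is $b$. □

For the matching upper bound, we round the total mass first and distribute the rounding error according to a measure $\rho$ of our choice. The rest of the rounding then moves mass only between points with nearly equal features. Rounding subtotals along a tree is an idea of [6]. Here the subtotals are rounded jointly, by Lemma 5.

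LEMMA 9. *Let $T,\Theta$ be as in Lemma* 5, *and let $\Phi:\mathbb R^d\to\ell^2$ be bounded and Borel. Let the cells of a Borel partition $C_1,\dots,C_I$ of $\mathbb R^d$ be the vertices of a tree. Suppose that $\Phi(C_l\cup C_{l'})$ has diameter at most $\varepsilon$ whenever $l,l'$ are equal or adjacent. Let $\rho$ be a signed measure with $\rho(1)=1$ and total variation $|\rho|<\infty$. Suppose that finitely many points $x_j$ and weights $\mu_j\ge0$, with sum $S$, satisfy*

$$\Gamma_l:=\sum_{x_j\in C_l}F(\mu_j)\ge|\rho|+I\qquad\text{for all }l.$$

*Then some rounding $q$ of $\mu$ satisfies*

$$E\Big|T\sum_j(q_j-\mu_j)\Phi(x_j)\Big|^2\le F(S)\Big(|T\rho(\Phi)|+\sqrt\Theta\,|\rho|\,\varepsilon\Big)^2+\frac{\Theta\varepsilon^2}2.$$

PROOF. Put $w_l=\sum_{x_j\in C_l}\mu_j$ and $\bar\Phi_l=\Gamma_l^{-1}\sum_{x_j\in C_l}F(\mu_j)\Phi(x_j)$. We round in three stages.

First, let $S+\xi$ be a rounding of $S$. Then $|\xi|\le1$ and $E\xi^2=F(S)$.

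Second, root the tree. Let $y_l$ be the sum of $w_{l'}+\xi\rho(C_{l'})$ over $l$ and its descendants. At the root this is the integer $S+\xi$. Put $v_l=\bar\Phi_l-\bar\Phi_{\operatorname{parent}(l)}$, with $v_l=0$ at the root, so that $|v_l|\le\varepsilon$. Given $\xi$, round $y$ to $z$ by Lemma 5 without blocks. Let $n_l$ be $z_l$ minus the sum of $z_{l'}$ over the children of $l$. Then $n_l$ is an integer with mean $w_l$, and $|n_l-w_l|\le|\rho|+I\le\Gamma_l$. Summation by parts gives

$$\sum_l(n_l-w_l)\bar\Phi_l=\xi\sum_l\rho(C_l)\bar\Phi_l+\sum_l(z_l-y_l)v_l.$$

Third, for $x_j\in C_l$, set $\mu_j'=\mu_j+(n_l-w_l)F(\mu_j)/\Gamma_l$. This has mean $\mu_j$, and it lies in $[\lfloor\mu_j\rfloor,\lceil\mu_j\rceil]$ because $F\le\operatorname{dist}(\cdot,\mathbb Z)$. The $\mu'_j$ in $C_l$ sum to $n_l$. Given $\xi$ and $z$, round $\mu'$ to $q$ by Lemma 5, with the cells as blocks and the vectors $\Phi(x_j)$.

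Then $q$ is a rounding of $\mu$, and

$$\sum_j(q_j-\mu_j)\Phi(x_j)=\xi\sum_l\rho(C_l)\bar\Phi_l+\sum_l(z_l-y_l)v_l+\sum_j(q_j-\mu_j')\Phi(x_j).$$

The three terms are successive martingale differences. The last two are controlled by (15). For the first, use $|\sum_l\rho(C_l)\bar\Phi_l-\rho(\Phi)|\le|\rho|\varepsilon$. □

Lemma 9 requires many particles in every cell. We ensure this by adding auxiliary targets with small weights. Call $g(x)=(1-|x-z|/\varrho)_+$ a *bump* if $z$ and $\varrho>0$ are rational. Let $(g_1,r_1)=(1,t)$, and let $(g_i,r_i)_{i\ge2}$ enumerate the pairs formed by a bump and a rational time in $(0,t)$. For $\eta>0$, set

$$\mathcal T_\eta=\mathcal T_0\cup\{(\eta2^{-i}g_i,r_i):i\ge1\}.$$

PROPOSITION 10. *Let the $\varphi_i$ be uniformly continuous. There are numbers $b_\eta$, tending to $b$ as $\eta\downarrow0$, with the following property. Consider branching systems with $\mathcal T_\eta$-balanced branching such that $\delta\to0$, $N\sqrt\delta\to\infty$ and $\mathcal M_{\mathcal T_\eta}\to0$. Suppose that either the motion is independent or $\max_k\tilde E|S_k-\hat S_k|\to0$. Then*

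$$\limsup\ \delta\sum_{k=1}^n\tilde ER_k\le b_\eta.$$

PROOF. All seminorms and features refer to $\mathcal T_\eta$. Let

$$\kappa_\eta(s)=\inf_{\rho(1)=1}\|\rho\|_s^2,\qquad b_\eta=\frac16\int_0^t\kappa_\eta(s)\,ds.$$

By Corollary 3, $\kappa_\eta$ is bounded, and it is upper semicontinuous on the irrationals of $(0,t)$, hence measurable. For fixed $\rho$, the auxiliary targets contribute $O(\eta^2)$ to $\|\rho\|_s^2$. So $\kappa_\eta(s)\downarrow\kappa(t-s)$ and $b_\eta\to b$.

Now fix $\eta$. By (14) and (16), $\mathcal E_{\mathcal T_\eta}\to0$. Proposition 4(i) for the target $(\eta/2,t)$ gives (17) with $s=t$. Since $F$ is Lipschitz, Proposition 7(i) yields, in both cases,

$$\delta\sum_{k=1}^n\big|\tilde EF(S_k)-\tfrac16\big|\to0.\tag{24}$$

Fix an irrational $s\in(0,t)$, and let $k=\lceil s/\delta\rceil$.

*Step 1: for each bump $g$, $U_{k-1}(g)\to p_s(g)$ in $L^1$.* For rational $r\in(s,t)$, write

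$$U_{k-1}(g)-p_s(g)=U_{k-1}(g-Q_{t_{k-1},r}g)+\big[U_{k-1}(Q_{t_{k-1},r}g)-p_r(g)\big]+p_s(Q_{s,r}g-g).$$

The middle term tends to zero in $L^2$ by Proposition 4(i). By (7) and independence, the other two have $L^1$ norm at most $C_g\sqrt{r-t_{k-1}}$. Take the upper limit and let $r\downarrow s$.

*Step 2: if a Borel set $O$ has nonempty interior, then $\sum_{x_j\in O}F(\mu_j)\to\infty$ in probability at step $k$.* By (B), there is a bump $g$, with parameters $z,\varrho$, such that the ball $O'$ of center $z$ and radius $2\varrho$ lies in $O$ and $|h|\ge c_0>0$ on $O'$. Consider the particles within distance $\varrho$ of $z$ at time $t_{k-1}$. There are at least $NU_{k-1}(g)$ of them.

Fix $y>0$. Call such a particle *bad* if its path leaves $O'$ or if $F(\mu_j)<y\sqrt\delta$. The latter implies that $|\mu_j-1|>\frac12$ or $|\log\mu_j|<4y\sqrt\delta$. Given $\mathcal F_{k-1}$ and a path $V_j$ that stays in $O'$, the variable $\log\mu_j$ is Gaussian with variance at least $c_0^2\delta$, by (a). Hence, given $\mathcal F_{k-1}$, each particle is bad with probability at most $C(y+\delta)$.

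By Markov's inequality, at most half of these particles are bad, except on an event of probability at most $2C(y+\delta)$. Outside this event,

$$\sum_{x_j\in O}F(\mu_j)\ge\tfrac12\,y\,N\sqrt\delta\;U_{k-1}(g).$$

The right side tends to infinity in probability by Step 1, since $p_s(g)>0$. As $y$ is arbitrary, the claim follows.

*Step 3: conclusion.* Fix $\varepsilon>0$ and $\rho$ with $\rho(1)=1$. The range of $\Phi_s$ is totally bounded. So there are points $z_1,\dots,z_I$ with distinct images such that the open sets

$$O_l=\{x:|\Phi_s(x)-\Phi_s(z_l)|<\varepsilon\}$$

cover $\mathbb R^d$. Put $x$ in $C_l$ if $l$ is the least index minimizing $|\Phi_s(x)-\Phi_s(z_l)|$. Then $C_l\subset O_l$, and $C_l$ contains a neighborhood of $z_l$. Since $\mathbb R^d$ is connected, so is the intersection graph of the $O_l$. Choose a spanning tree.

For small $\delta$ we have $\sup|\Phi_{t_k}-\Phi_s|\le\varepsilon$, so the diameter condition of Lemma 9 holds for $\Phi_{t_k}$ with $6\varepsilon$. By Step 2, the condition on the $\Gamma_l$ holds with probability tending to one. Using (16) on the complementary event, we get

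$$\tilde ER_k\le\tilde EF(S_k)\big(\|\rho\|_{t_k}+6\sqrt\Theta|\rho|\varepsilon\big)^2+18\Theta\varepsilon^2+o(1).$$

Here $\|\rho\|_{t_k}\to\|\rho\|_s$. Letting $\varepsilon\downarrow0$ and then optimizing over $\rho$, we obtain

$$\limsup\big[\tilde ER_{\lceil s/\delta\rceil}-\kappa_\eta(s)\,\tilde EF(S_{\lceil s/\delta\rceil})\big]\le0.$$

The bracket is uniformly bounded. Integrate over $s$, and apply the reverse Fatou lemma and (24). □

The two bounds meet, which gives the main result.

THEOREM 11. *Assume* (A) *and* (B), *and let the $\varphi_i$ be uniformly continuous with $\|\varphi\|_1<\infty$. For $\delta=t/n$, let $\mathcal E^*(N,\delta)$ be the infimum of $\mathcal E$ over all branching systems with independent motion. Then*

$$\lim_{\delta\to0,\ N\sqrt\delta\to\infty}N^2\delta\Big(\mathcal E^*(N,\delta)-\frac{a_\delta}N\Big)=\frac16\int_0^t\kappa(u)\,du.$$

*The limit is the same if the infimum is restricted to systems of minimal variance.*

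PROOF. The lower bound is Proposition 8. For the upper bound, use independent motion and $\mathcal T_\eta$-balanced branching, which has minimal variance. The seminorms of $\mathcal T_0$ are dominated by those of $\mathcal T_\eta$, so Proposition 4 gives

$$N^2\delta\Big(\mathcal E-\frac{a_\delta}N\Big)\le\delta\sum_{k=1}^n\tilde ER_k,\qquad\mathcal M_{\mathcal T_\eta}=O(1/N).$$

Apply Proposition 10 and let $\eta\downarrow0$. □

COROLLARY 12. *Under the assumptions of Theorem* 11, *let $\delta\sim N^{-\alpha}$ with $0<\alpha<2$. Then*

$$N\mathcal E^*\to a\quad(\alpha<1),\qquad N\mathcal E^*\to a+b\quad(\alpha=1),\qquad N^{2-\alpha}\mathcal E^*\to b\quad(\alpha>1).$$

PROOF. Use Theorem 11 and $a_\delta\to a$. □

COROLLARY 13. *Assume* (A), (B) *and $b>0$; the last condition holds if $\varphi_1\equiv1$. If a sequence of unbiased systems has $\delta\to0$ and $\mathcal E\to0$, then $N\sqrt\delta\to\infty$.*

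PROOF. Choose $s\in(0,t)$ with $\kappa(t-s)>0$. By (23), condition (17) holds. Then (22) and Proposition 7(ii) give $c>0$ such that, eventually, $\mathcal E\ge c\min(1,N\sqrt\delta)/(N\sqrt\delta)^2$. This bound tends to zero only if $N\sqrt\delta\to\infty$. □

By (3), independent branching has error of order $N^{\alpha/2-1}$, which is larger in order for every $\alpha\in(0,2)$. For the choice $\delta\sim1/N$ of [5], the error falls from order $N^{-1/2}$ to order $N^{-1}$. For $\alpha<1$, the constant $a$ is at most $c_{\rm MC}$, so branching at vanishing intervals need not lose anything against the Monte Carlo method.

The lower bounds use both the fixed mass $1/N$ and unbiasedness at every step. They do not apply to algorithms that carry weights from one step to the next, or to the ticketed branching of Hairer and Weare [12].

**5. Improved algorithms with coupled motions.** The term $a_\delta/N$ comes entirely from the independence of the initial positions and of the paths. We remove it by giving each particle many trial paths and selecting one of them with Lemma 5. Selection from a large pool of samples is also used in [8, 14], and couplings of prescribed marginals that balance Hilbert space features are studied by Ercan [9].

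LEMMA 14. *Let $\mathcal T$ be a target family of uniformly continuous functions. The initial positions and the paths in* (a) *can be coupled so that, for any branching mechanism, $N^2\tilde E\|U_0-\pi_0\|_0^2\le2\Theta$ and*

$$\max_{1\le k\le n}N^2\,\tilde E\|U_k^--\hat U_k\|^2_{t_k}\to0\qquad\text{as }N\to\infty,\ \delta\log N\to0.$$

PROOF. Let $M=N^2$, fix $k\ge1$, and write $\Phi=\Phi_{t_k}$. From the position $x_j^0$ of each particle at time $t_{k-1}$, draw $M$ signal paths $V_{j,i}$, all conditionally independent given $\mathcal F_{k-1}\vee\mathcal Y$. Put

$$v_{j,i}=\Lambda_{t_{k-1},t_k}(V_{j,i})\,\Phi(V_{j,i}(t_k)),\qquad\Delta=\max_{j,i}|v_{j,i}-\Phi(x_j^0)|,$$

with $\Delta=0$ if there are no particles. Apply Lemma 5 with $y_{j,i}=1/M$, one block for each $j$, and $\varepsilon=2\Delta$. In each block exactly one $z_{j,i}$ equals $1$, and we let $V_j$ be the corresponding path. Given the trial paths and $\mathcal F_{k-1}\vee\mathcal Y$, the selected index is uniform, so (a) holds. The selection uses no observation after $t_k$.

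We have the orthogonal decomposition

$$N(U_k^--\hat U_k)(\Phi)=\sum_{j,i}\Big(z_{j,i}-\frac1M\Big)v_{j,i}+\frac1M\sum_{j,i}\big(v_{j,i}-\tilde E[v_{j,i}\mid\mathcal F_{k-1}\vee\mathcal Y]\big).$$

The expected number of trial paths is $NM=N^3$. By (15) and conditional independence,

$$N^2\tilde E\|U_k^--\hat U_k\|_{t_k}^2\le\Theta\,\tilde E\Delta^2+\Theta e^{\|h\|^2\delta}/N.$$

Next,

$$|v_{j,i}-\Phi(x_j^0)|\le|\Lambda_{t_{k-1},t_k}(V_{j,i})-1|+|\Phi(V_{j,i}(t_k))-\Phi(x_j^0)|.$$

Given $\mathcal F_{k-1}$, the right side has a bounded fourth moment. The maps $\Phi_s$ are uniformly equicontinuous and $f,\sigma,h$ are bounded. So, for each $\varepsilon'>0$, the exponential martingale inequality shows that the right side exceeds $\varepsilon'$ with conditional probability at most $Ce^{-c/\delta}$, where $C$ and $c>0$ do not depend on $k$ or $x_j^0$. Summing over the trial paths and using the Cauchy–Schwarz inequality, we get

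$$\tilde E\Delta^2\le\varepsilon'^2+CN^3e^{-c/(2\delta)}.$$

The last term tends to zero when $\delta\log N\to0$, and $\varepsilon'$ is arbitrary.

At time $0$, make the same selection from $N$ blocks of $M$ independent points of law $\pi_0$, using their images under $\Phi_0$ and $\varepsilon=2$. The same decomposition gives the bound $\Theta+\Theta/N$. □

THEOREM 15. *Assume* (A) *and* (B), *and let the $\varphi_i$ be uniformly continuous with $\|\varphi\|_1<\infty$. For $\delta=t/n$, let $\mathcal E^{**}(N,\delta)$ be the infimum of $\mathcal E$ over all unbiased systems. Then*

$$\lim_{\delta\log N\to0,\ N\sqrt\delta\to\infty}N^2\delta\;\mathcal E^{**}(N,\delta)=\frac16\int_0^t\kappa(u)\,du.$$

*The limit is the same if the infimum is restricted to branching systems of minimal variance.*

PROOF. In this regime $N\to\infty$ and $\delta\to0$, so the lower bound is Proposition 8.

For the upper bound, use the motion of Lemma 14 for $\mathcal T_\eta$, together with $\mathcal T_\eta$-balanced branching. Then

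$$N^2\delta\,\mathcal M_{\mathcal T_\eta}\le2\Theta\delta+o(1)\to0.$$

The target $(\eta/2,t)$ and Jensen's inequality give $\|\nu\|_s\ge\frac\eta2|\nu(1)|$. Hence Lemma 14 also gives $\max_k\tilde E|S_k-\hat S_k|\to0$. By (14) and Proposition 10,

$$\limsup N^2\delta\,\mathcal E\le\limsup N^2\delta\,\mathcal E_{\mathcal T_\eta}\le b_\eta.$$

Let $\eta\downarrow0$. □

For example, if $\varphi_1\equiv1$ while $h$ and the other test functions vanish at infinity, then by Lemma 1 the limits in Theorems 11 and 15 equal $t/6$, whatever the signal. The improvement also passes to the normalized filter under the original probability $P$.

COROLLARY 16. *Assume* (A) *and* (B), *let $g$ be bounded and uniformly continuous, and let $\delta=t/n\sim N^{-\alpha}$ with $0<\alpha<2$. There are branching systems of minimal variance such that $\pi^N(g)=U_n(g)/U_n(1)$, with $0/0=0$, satisfies*

$$E\,|\pi^N(g)-\pi_t(g)|=O(N^{-1+\alpha/2})$$

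*when the algorithm is run on the observations* (1).

PROOF. Use the systems in the proof of Theorem 15 with $\varphi=(1,g)$ and $\eta=1$, so that $\mathcal E=O(N^{\alpha-2})$. Under $P$, the law of $Y$ on $[0,t]$ has density $p_t(1)$ with respect to its law under $\tilde P$. The conditional law of the particles given $Y$ is unchanged. Since

$$p_t(1)\,|\pi^N(g)-\pi_t(g)|\le|U_n(g)-p_t(g)|+\|g\|\,|U_n(1)-p_t(1)|,$$

the expected error under $P$ is at most $(1+\|g\|)\sqrt{\mathcal E}$. □
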